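# Private Distributed Learning of Linear Models Beyond the ADMM Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with private datasets can train a common convex model through an untrusted aggregator by exchanging noisy gradients or noisy local models. With $n$ agents, $m$ records per agent and dimension $d$, the optimal error under $(\epsilon,\delta)$-differential privacy is about $\alpha=\sqrt d/(m\epsilon\sqrt n)$. The best known protocols reach it in $1/\alpha$ rounds for non-smooth losses and $1/\sqrt\alpha$ rounds for smooth ones. We show that linear models need far fewer rounds, however the data are split. Each agent maintains a private surrogate of its dataset that is as accurate as a public random sample of size about $m\epsilon/\sqrt d$, with almost no loss as the number of rounds grows. This gives the optimal error in $\tilde O(n^{1/4}/\sqrt\alpha)$ rounds for every Lipschitz convex loss. For smooth losses $\tilde O(n^{1/4})$ rounds suffice, and $O(\log\log m)$ when $n$ is bounded. We also prove lower bounds for arbitrary protocols. For bounded $n$ they determine the one-round minimax error and the exponent of $m$ for smooth losses at every fixed number of rounds, and they show that non-smooth losses need polynomially many rounds. The protocol uses polynomial communication, but its computation is exponential in $d$.

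**Index Terms.** Distributed learning, differential privacy, linear models, round complexity, synthetic data, ADMM.

## I. Introduction

When several institutions train a model on their combined records, each round of communication costs time and exposes data. Much of the appeal of the alternating direction method of multipliers (ADMM) [2] is that its error after $t$ rounds is $O(1/t)$ even without smoothness. Huang et al. [1] made ADMM differentially private for non-smooth objectives by linearizing each local loss. Their algorithm, DP-ADMM, has rate $O(1/\sqrt t)$. Accelerated methods later recovered $O(1/t)$, and $O(1/t^2)$ for smooth losses, at the optimal cost of privacy [3], [4]. For general convex objectives, methods built from gradients and local proximal steps cannot beat these rates even without privacy [6].

The motivating examples, however, are linear models such as logistic regression and support vector machines. A record is then a short vector, and without privacy each agent could send its data in one round. The question is how much interaction privacy itself requires for these models.

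Our approach keeps the part of the loss that linearization discards and estimates it from private synthetic data. Write

$$\alpha=\frac{\sqrt d}{m\epsilon\sqrt n},\qquad \alpha_1=\frac{\sqrt d}{m\epsilon}.$$

Here $\alpha_1$ is the optimal error of one agent on its own data [5]. Up to logarithms, $\alpha$ is optimal for $n$ agents within a broad class of protocols [3], and among all protocols when $n$ is bounded [5]. We make four contributions.

1. We construct a private surrogate dataset that satisfies a Bernstein-type inequality with effective sample size $\tilde\Omega(1/\alpha_1)$. It serves adaptively chosen function classes without the usual $\sqrt t$ composition cost.
2. For Lipschitz convex losses we obtain error $\tilde O(\alpha+\sqrt{\alpha_1}/t)$, where the best previous bound was $\tilde O(\alpha+1/t)$.
3. For smooth losses we obtain error $\tilde O(\alpha_1^{1-2^{-t}})$ in $t$ rounds, and error $\tilde O(\alpha)$ in $\tilde O(n^{1/4})$ rounds.
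4. We prove lower bounds for protocols with unrestricted messages and computation. With two agents, they separate non-smooth losses, which need polynomially many rounds, from smooth ones.

**Table I.** Rounds sufficient for error $\tilde O(\alpha)$.

| | Lipschitz loss | $O(1)$-smooth loss |
|---|---|---|
| Previous best [3], [4] | $\tilde O(1/\alpha)$ | $\tilde O(1/\sqrt\alpha)$ |
| This paper | $\tilde O(n^{1/4}/\sqrt\alpha)$ | $\tilde O(n^{1/4})$ |
| This paper, bounded $n$ | $\tilde O(1/\sqrt\alpha)$ | $O(\log\log m)$ |

Section II states the problem and Section III the protocol. Sections IV and V analyze privacy and convergence, and Section VI gives the lower bounds. Sections VII and VIII cover earlier work and open questions.

## II. Problem Statement

### A. Problem Setting

Agent $i\in[n]$ holds $m$ arbitrary records $x=(a,b)$, with $a\in\mathbb R^d$ and $\|a\|\le1$. Labels $b$ lie in a finite set of log-cardinality $O(d\ln(2nm))$. The loss $\ell(s,b)$ is convex and 1-Lipschitz in $s\in\mathbb R$, and $\ell'$ is a fixed subgradient. The loss is $\beta$-smooth if $\ell'$ is $\beta$-Lipschitz.

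Let $D_i$ be the empirical distribution of agent $i$. For a measure $\mu$, write $\mu[h]=\sum_x\mu(x)h(x)$. The task is

$$\min_{w\in\mathcal W}F(w)=f(w)+R(w),\qquad f=\frac1n\sum_{i=1}^nf_i,\qquad f_i(w)=D_i[\ell(\langle a,w\rangle,b)].$$

Here $\mathcal W$ is a closed convex subset of the unit ball, and $R:\mathcal W\to[0,2]$ is a public continuous convex regularizer. The bound on $R$ loses nothing, because $f$ varies by at most 2. Other radii follow by rescaling. For example, binary logistic regression with radius $c_w$ has $\beta=c_w/4$.

The *error* of an output $\hat w\in\mathcal W$ is $\mathbb EF(\hat w)-\min F$.

### B. Privacy Concern

In each round the agents simultaneously send messages. A message may depend on the sender's data and private coins, on public coins, and on all earlier messages. The output is a function of the transcript and the public coins. No party is trusted.

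**Definition 1.** A protocol is $(\epsilon,\delta)$-private if, for every value of the public coins and any two inputs differing in one record, the transcripts $\mathcal T,\mathcal T'$ satisfy $\Pr[\mathcal T\in E]\le e^\epsilon\Pr[\mathcal T'\in E]+\delta$ for all events $E$.

We assume $\epsilon\le1$, $\delta\le1/e$ and $\alpha\le1$. The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $\ln(nmdt/\delta)$.

## III. Distributed Learning with Private Surrogates

### A. Linearized Updates

Fix a center $c\in\mathcal W$. For a record $x=(a,b)$ define

$$g_x(s)=\ell(\langle a,c\rangle+s,b)-\ell(\langle a,c\rangle,b)-\ell'(\langle a,c\rangle,b)\,s,$$

$$G_v(x)=g_x(\langle a,v\rangle),\qquad H_v(x)=g_x'(\langle a,v\rangle)^2.$$

The function $g_x$ is convex and 2-Lipschitz, with minimum $g_x(0)=0$. We have

$$f_i(c+v)=f_i(c)+\langle f_i'(c),v\rangle+D_i[G_v].$$

DP-ADMM and gradient methods replace $D_i[G_v]$ by a multiple of $\|v\|^2$. This makes privacy easy to analyze, but it forces short steps in every direction.

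### B. Our Approach

We replace $D_i[G_v]$ by $P_i[G_v]$, where $P_i$ is a public measure that agent $i$ updates privately.

First round all features to a $1/(nm)$-net of the unit ball. This changes $F$ by at most $1/(nm)\le\alpha$. Records then lie in a finite set $\mathcal X$ with $\ln|\mathcal X|=O(d\ln(2nm))$. For a protocol with at most $t$ rounds, set

$$K=\lfloor\log_2m\rfloor+1,\quad L=d+\ln(m|\mathcal X|),\quad \iota=\ln\frac1\delta,\quad N=\frac{m\epsilon}{40\iota\sqrt{KL}},\quad \rho=\frac{\epsilon^2}{16\iota}.$$

Let $\gamma$ be the largest power of two below $(C_0nmdt)^{-5}$, and let

$$\tau=\min\{1,\;C_1\ln^6(1/\gamma)/N\},$$

where $C_0,C_1$ are large constants. Then $\alpha\le\tau=\tilde O(\alpha_1)$. If $\tau=1$, the agents use $P_i=0$. Otherwise each runs Algorithm 1 with $D=D_i$.

**Algorithm 1 (surrogate update).** Every $x\in\mathcal X$ has a layer, a counter $\chi(x)$ and a weight $P(x)$. Their initial values are $1$, $0$ and $1/(m|\mathcal X|)$, and they persist between calls. The input is a distribution $\Pi$ on functions $q:\mathcal X\to[-1,1]$.

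1. For $k\in[K]$, let $q_k$ equal $q$ on layer $k$ and $0$ elsewhere. Define $S(k,q)=D[q_k-q_k^2]-P[e^{q_k}-1]$.
2. Draw and publish either STOP, with weight $1$, or a pair $(k,q)$, with weight $(\gamma/K)e^{NS(k,q)}\Pi(dq)$. Once $\lfloor2NL\rfloor+1$ pairs have been published over all calls, always publish STOP.
3. On STOP, return $P$. Otherwise set $P\leftarrow Pe^{q_k}$ and $\chi\leftarrow\chi+q_k^2$.
4. Move each $x$ with $\chi(x)\ge2L$ to the next layer, and reset its counter and weight. Points reaching layer $K+1$ get weight $0$ permanently. Go to step 1.

The state is determined by the published values, so the aggregator knows $P$.

The input distribution $\Pi_c$ for center $c$ is defined as follows. Let $\theta=1+2\sqrt{\ln(1/\gamma)}$ and

$$Y_{\sigma,u}(x)=g_x\big(\operatorname{sign}(\langle a,u\rangle)\,(|\langle a,u\rangle|-\theta\sigma)_+\big).$$

With probability $1/2$, take $q\equiv-1/2$. Otherwise draw $\sigma$ and $\eta$ uniformly from the powers of two in $[\gamma^2,\gamma^{-2}]$, and draw a uniform sign. Then draw independent $u\sim\mathcal N(0,\sigma^2I)$ and $u'\sim\mathcal N(0,4\sigma^2I)$, and take

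$$q=\operatorname{clip}_{[-1,1]}\big(\pm\eta\sigma^{-2}(Y_{\sigma,u}-Y_{2\sigma,u'})\big).$$

**Algorithm 2 (one round).** The inputs are a center $c$, a public continuous convex function $\Phi$ on $\mathcal W$, and a budget $\rho'$.

1. Agent $i$ sends $f_i'(c)+\xi_i$, where $\xi_i\sim\mathcal N(0,\frac{2}{m^2\rho'}I)$, and runs Algorithm 1 on $\Pi_c$.
2. With $z=\frac1n\sum_i\xi_i$ and $\bar P=\frac1n\sum_iP_i$, the aggregator returns
$$\hat w\in\arg\min_{w\in\mathcal W}\ \langle f'(c)+z,w-c\rangle+\bar P[G_{w-c}]+\Phi(w).$$

The noise satisfies

$$\mathbb E\|z\|^2=32\iota\alpha^2\rho/\rho'.\tag{1}$$

Over the whole protocol, each agent sends $O((t+NL)d)$ numbers.

## IV. Privacy Guarantee

A record pays only for the published functions that touch it, and the counters limit that payment regardless of the number of calls.

**Theorem 1.** *Any adaptive sequence of rounds of Algorithm 2 whose budgets sum to at most $\rho$ is $(\epsilon,\delta)$-private.*

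*Proof.* Replace a record $x$ of agent $i$ by $x'$, and fix the past transcript. In step 2 of Algorithm 1, the replacement multiplies each weight by $e^U$, where $U(\text{STOP})=0$ and

$$U(k,q)=\frac Nm\big[(q_k-q_k^2)(x')-(q_k-q_k^2)(x)\big].$$

In each layer, a point accumulates a total of at most $2L+1$ in $q_k^2$. Hence every transcript satisfies

$$|U|\le4N/m,\qquad\sum U^2\le48KL(N/m)^2.$$

The privacy loss of one draw is $-U+\ln\mathbb Ee^U$, where the expectation is under the original input. Let $\nu=2\iota/\epsilon$, so that $\nu\ge1$ and $\nu|U|\le1/4$. For $|y|\le1/4$ we have $e^{y-3y^2}\le1+y-y^2$ and $e^y\le1+y+y^2$. Therefore

$$\mathbb E\,e^{\nu(-U+\ln\mathbb Ee^U)-3\nu^2U^2}\le(1-\nu\mathbb EU-\nu^2\mathbb EU^2)\,e^{\nu\mathbb EU+\nu\mathbb EU^2}\le1.$$

The privacy loss of a Gaussian message with budget $\rho'$ has log moment at most $\nu(\nu+1)\rho'$ [7]. The other agents' messages have the same conditional law under both inputs. Multiplying these conditional bounds along the transcript shows that the total loss $Z$ satisfies

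$$\ln\mathbb Ee^{\nu Z}\le144\nu^2KL(N/m)^2+2\nu^2\rho=0.36+\iota/2\le\iota.$$

Thus $\Pr[Z>\epsilon]\le e^{\iota-\nu\epsilon}=\delta$. ∎

## V. Convergence Analysis

The first lemma gives the surrogate the form of guarantee that a random sample of size about $N/K$ would have.

**Lemma 1.** *Suppose $\tau<1$. With probability at least $1-1/(nm)$, the following holds for every agent at the end of each of at most $t$ adaptive calls. For every distribution $Q$ on functions $q$,*

$$\mathbb E_{q\sim Q}\big[(D-P)[q]-(D+P)[q^2]\big]\le\frac KN\Big(\mathrm{KL}(Q\|\Pi)+\ln\frac K{\gamma^2}\Big).$$

*Proof.* See Appendix A.

Chaining makes this bound uniform over models, with no further power of $d$.

**Lemma 2.** *On the event of Lemma 1, and always if $\tau=1$, every agent in every round has $P[1]\le7$ and*

$$|(D-P)[G_v]|\le\|v\|\sqrt{\tau\,(D+P)[H_v]}+(nm)^{-3}\qquad\text{for all }\|v\|\le2.$$

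*Proof.* See Appendix B.

Call a round *accurate* if the conclusions of Lemma 2 hold in it.

**Lemma 3.** *Consider an accurate round. Let $w^*$ minimize $\Psi=f+\Phi$ on $\mathcal W$, and put*

$$\Delta=\Psi(c)-\Psi(w^*),\quad\Delta^+=\Psi(\hat w)-\Psi(w^*),\quad r=\max\{\|\hat w-c\|,\|w^*-c\|\}.$$

*Then $\Delta^+\le C(\sqrt\tau+\|z\|)$. If the loss is $\beta$-smooth, then also*

$$\Delta^+\le12r\sqrt{\beta\tau\Delta}+56\beta\tau r^2+4r\|z\|+4(nm)^{-3}.\tag{2}$$

*Proof.* See Appendix C.

In (2), the smoothness constant has in effect been multiplied by $\tau$. This gain survives acceleration.

**Lemma 4.** *Let the loss be $\beta$-smooth with $1\le\beta\le1/\alpha$. For every integer $T\ge1$ there is an $(\epsilon,\delta)$-private protocol with $O(T\ln(2T)\ln(2nm))$ rounds and error $\tilde O(\alpha+\beta\tau/T^2)$.*

*Proof.* See Appendix D.

### A. Non-Smooth Convex Loss

**Theorem 2.** *For every convex 1-Lipschitz loss and every $t\ge1$, there is an $(\epsilon,\delta)$-private protocol with at most $t$ rounds and error*

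$$\tilde O\big(\alpha+\sqrt{\alpha_1}/t\big).$$

*In particular, $\tilde O(n^{1/4}/\sqrt\alpha)$ rounds give error $\tilde O(\alpha)$.*

*Proof.* Run one round with $\Phi=R$ and $\rho'=\rho$. By (1) and Lemma 3, the error is $\tilde O(\sqrt\tau)$; the failure event of Lemma 1 adds at most $4/(nm)$. This settles $t=O(\ln(2nm))$.

For larger $t$, Lemma 4 allows $T=\tilde\Omega(t)$. Replace $\ell$ by its Moreau envelope with smoothness $\beta=\min\{1/\alpha,T/\sqrt\tau\}$. The envelope is convex, 1-Lipschitz and within $1/(2\beta)$ of $\ell$. The error is then $\tilde O(\alpha+\beta\tau/T^2+1/\beta)=\tilde O(\alpha+\sqrt\tau/T)$. ∎

### B. Smooth Convex Loss

**Theorem 3.** *Let the loss be $\beta$-smooth with $1\le\beta\le1/\alpha$. There are $(\epsilon,\delta)$-private protocols with:*

*(a) error $\tilde O\big((\beta\alpha_1)^{1-2^{-t}}\big)$ in at most $t$ rounds, for every $t\ge1$;*

*(b) error $\tilde O(\alpha)$ in $\tilde O(\sqrt\beta\,n^{1/4})$ rounds.*

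*Proof.* For (b), take $T=\lceil\sqrt\beta\,n^{1/4}\rceil$ in Lemma 4.

For (a), we may assume $t\le\lceil\log_2\log_2(4nm)\rceil$, since beyond this the claimed bound changes by at most a factor of 2. Run $t$ rounds with $\Phi=R$ and $\rho'=\rho/t$, centering each round at the previous output.

Put $s=\beta\tau+\mathbb E\|z\|+(nm)^{-3}=\tilde O(\beta\alpha_1)$. The claim is trivial if $s>1$. Otherwise let $e_k$ be the expected gap after round $k$, restricted to the event that all rounds are accurate. Lemma 3 and Jensen's inequality give

$$e_1\le C\sqrt s,\qquad e_{k+1}\le C(\sqrt{se_k}+s).$$

By induction, $e_k\le4C^2s^{1-2^{-k}}$. The complementary event adds at most $4/(nm)$. ∎

For bounded $n$ and $\beta$, part (a) gives error $\tilde O(\alpha)$ in $O(\log\log m)$ rounds.

## VI. Lower Bounds

In this section $n\ge2$, $\delta\le(nm)^{-4}$, $\mathcal W$ is the unit ball and $R=0$. The notation $\tilde\Omega$ hides powers of $\ln(nm)$. Both theorems apply to every $(\epsilon,\delta)$-private protocol with $t$ rounds.

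**Theorem 4.** *Let $\ell(s,b)=|s-b|$ with $b\in\{0,1\}$, and let $d\le(nm\epsilon)^{2/3}$. The worst-case error is*

$$\tilde\Omega\Big(\frac{d}{t^4\,nm\epsilon}\Big).$$

*Proof.* See Appendices E and F.

For bounded $n$, error $\tilde O(\alpha)$ therefore needs $\tilde\Omega(d^{1/8})$ rounds. At $d\approx(m\epsilon)^{2/3}$ the bound is $\tilde\Omega(\sqrt{\alpha_1}/t^4)$, so the factor $\sqrt{\alpha_1}$ in Theorem 2 cannot be improved.

**Theorem 5.** *Let $\epsilon\le1/(Ct)$ and $Ct\ln(nm)\le d\le(nm\epsilon)^2$. There is a convex, 1-Lipschitz, 1-smooth loss with four labels for which the worst-case error is*

$$\tilde\Omega\big(t^{-C}\,d^{1/4}\,(nm\epsilon)^{-(1-2^{-t})}\big).$$

*Proof.* See Appendices E and G.

For bounded $n$, in this parameter range, the one-round minimax error is thus $\tilde\Theta(d^{1/4}/\sqrt{m\epsilon})$ with or without smoothness. The exponent of $m\epsilon$ in Theorem 3(a) is also optimal for every fixed $t$.

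## VII. Related Work

**Private distributed learning.** The bounds of [1], [3], [4] hold for general convex losses, while ours use the structure of linear models. Auddy et al. [8] obtain few-round protocols for identically distributed data and a strongly convex risk. Koskela et al. [9] use a private low-rank preconditioner, with guarantees that depend on condition numbers. Polynomial approximation gives one-round protocols for very smooth losses [10]. With one record per agent, one-round learning of linear models can require exponentially many agents [11], so our protocol's reliance on large local datasets is necessary.

**Private synthetic data.** Algorithm 1 builds on private multiplicative weights [12], [13]. Applied to a net of models, that method gives one-round error $\tilde O(d^{3/4}/\sqrt{m\epsilon})$. Ullman [14] extended it to convex minimization queries. The closest result to Lemma 1 is PREM [15], which obtains relative error for a fixed family of queries by peeling the domain. Lemma 1 is online, has a second-moment error term, and measures complexity by relative entropy.

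Charging only the affected records follows [16], [17]. Lemma 2 uses PAC-Bayesian chaining [18] and parallels the optimistic rates of [19]. Chaining was used for private query release in [20].

**Preconditioning and acceleration.** Correcting a sample-based model with the full gradient is the idea behind DANE [21] and distributed SVRG [22]. Those methods need raw representative data, which our surrogate replaces. The debiasing of proximal points in Lemma 4 is adapted from Asi et al. [23]. Without privacy, ball acceleration [24] gives the exponent $2/3$ for the number of Newton steps in related non-smooth problems.

**Lower bounds.** Our proofs combine pointer chasing [25] with fingerprinting [26]. The Hadamard tables in Theorem 5 come from reconstruction attacks [27], and the idea of composing reconstruction with fingerprinting is from [26].

## VIII. Conclusion

For a few agents with large datasets, privacy forces almost no interaction on smooth linear models. It forces polynomially many rounds on non-smooth ones, but at most about the square root of the number previously known to suffice. The exact power of $t$ between Theorems 2 and 4 remains open. So do the optimal dependence on $n$, the dependence on $d$ in Theorem 3(a) for $t\ge2$, and whether any of these gains can be achieved in polynomial time.

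## Appendix A: Proof of Lemma 1

Let $Z=\frac1K\sum_k\int e^{NS(k,q)}\Pi(dq)$. Call a draw *bad* if it selects a pair with $S<1/N$, or if it selects STOP while $Z>\gamma^{-2}$. Given the past, these two events have probability at most $e\gamma$ and $\gamma$.

Each agent makes at most $2NL+t+1$ draws. By the choice of $\gamma$, with probability at least $1-1/(nm)$ no agent makes a bad draw. Assume this from now on.

Give layer $k$ the potential

$$\sum_{x\text{ in layer }k}\Big(D(x)\ln\frac{D(x)}{P(x)}-D(x)+P(x)\Big).$$

Every summand is nonnegative, so a point leaving the layer cannot increase the potential. An update $(k,q)$ decreases it by

$$D[q_k]-P[e^{q_k}-1]=S(k,q)+D[q_k^2]\ge1/N+D[q_k^2].\tag{3}$$

Let $M_k$ be the $D$-mass of the points that ever enter layer $k$. A point enters with weight $1/(m|\mathcal X|)$, so all entries together add at most $M_k(L-1)+1/m$ to the potential. If $M_k>0$, then $M_k\ge1/m$ and this total is at most $M_kL$.

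A point leaves only after its counter reaches $2L$. Hence (3) gives $2LM_{k+1}\le M_kL$, and so $M_k\le2^{1-k}$. This has two consequences.

- Since $M_{K+1}<1/m$, no record reaches layer $K+1$.
- The potential added to all layers is at most $2(L-1)+K/m\le2L$. By (3) there are at most $2NL$ updates, so the cap in step 2 is never reached.

Every call therefore ends with $\int e^{NS(k,q)}\Pi(dq)\le K/\gamma^2$ for each $k$. The variational formula for relative entropy gives

$$N\,\mathbb E_QS(k,q)\le\mathrm{KL}(Q\|\Pi)+\ln(K/\gamma^2).$$

Sum over $k$ and use $e^q-1\le q+q^2$. ∎

## Appendix B: Proof of Lemma 2

If $\tau=1$, then $P=0$, and the claim follows from $G_v\le\|v\|\sqrt{H_v}$. Assume $\tau<1$. Lemma 1 with $Q$ concentrated on $q\equiv-1/2$ gives $(P[1]-3)/4\le1$, so $P[1]\le7$.

Fix $v$. For a scale $\sigma$, let $u=v+\sigma Z$ with $Z$ standard Gaussian, and put $\zeta=\langle a,Z\rangle$. If $|\zeta|\le\theta$, the argument of $g_x$ in $Y_{\sigma,u}(x)$ lies between $0$ and $\langle a,v\rangle$, within $2\theta\sigma$ of the latter. Convexity and the Lipschitz bound then give, for every $\zeta$,

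$$|Y_{\sigma,u}-G_v|\le2\theta\sigma\sqrt{H_v}+2\sigma(|\zeta|-\theta)_+.$$

The choice of $\theta$ ensures $\mathbb E(|\zeta|-\theta+1)_+^2\le2\gamma^2$. Hence, at every $x$,

$$\mathbb E(Y_{\sigma,u}-G_v)^2\le C\theta^2\sigma^2(H_v+\gamma^2).\tag{4}$$

Write $y_\sigma=\mathbb EY_{\sigma,u}$. Let $\sigma_0$ be the smallest power of two that is at least $\max\{\gamma,\|v\|\}$. By (4), $|y_\gamma-G_v|\le C\theta\gamma$. Also

$$0\le y_{\sigma_0}\le2\sigma_0\,\mathbb E(|\zeta|+1-\theta)_+\le C\gamma.$$

It remains to bound $(D-P)[y_\sigma-y_{2\sigma}]$ for the powers of two $\sigma\in[\gamma,\sigma_0)$. Each of these satisfies $\sigma<\|v\|$.

Construct $Q$ from the second branch of $\Pi_c$ by fixing $\sigma$, $\eta$ and the sign, and shifting both Gaussian means to $v$. Then

$$\mathrm{KL}(Q\|\Pi_c)\le\|v\|^2/\sigma^2+C\ln(1/\gamma).$$

For real $y$, both $|y-\operatorname{clip}(y)|$ and $\operatorname{clip}(y)^2$ are at most $y^2$. Put $V=(D+P)[H_v+\gamma^2]$, which lies in $[\gamma^2,40]$. Apply Lemma 1 with each sign, use (4), and multiply by $\sigma^2/\eta$. This yields

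$$|(D-P)[y_\sigma-y_{2\sigma}]|\le C\ln^2(1/\gamma)\Big(\eta V+\frac{\|v\|^2}{\eta N}\Big).$$

The value $\|v\|/\sqrt{NV}$ lies in $[\gamma^2,\gamma^{-2}]$, so we can choose $\eta$ within a factor of 2 of it. Summing over the $O(\ln(1/\gamma))$ scales gives

$$|(D-P)[G_v]|\le C\ln^3(1/\gamma)\,\|v\|\sqrt{V/N}+C\theta\gamma.$$

The choices of $\tau$ and $\gamma$ complete the proof. ∎

## Appendix C: Proof of Lemma 3

Let $M$ be the objective in Algorithm 2 plus the constant $f(c)$, so that $M(c)=\Psi(c)$. Let $\bar D=\frac1n\sum_iD_i$. Averaging Lemma 2 over the agents gives

$$|\Psi(w)-M(w)|\le\|w-c\|\Big(\sqrt{\tau(\bar D+\bar P)[H_{w-c}]}+\|z\|\Big)+(nm)^{-3}.\tag{5}$$

Let $E$ be the larger of the values of $|\Psi-M|$ at $\hat w$ and at $w^*$. The nonnegative quantities $\Delta^+$ and $M(w^*)-M(\hat w)$ sum to at most $2E$. The first claim now follows from (5), because $H_{w-c}\le4$ and $\bar P[1]\le7$.

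For the second claim, let $\mu$ be a finite measure, and let $w^\circ$ minimize $A(w)=\mu[\ell(\langle a,w\rangle,b)]+\phi(w)$ on $\mathcal W$, with $\phi$ convex. Smoothness and first-order optimality give

$$\mu\big[(\ell'(\langle a,w\rangle,b)-\ell'(\langle a,w^\circ\rangle,b))^2\big]\le2\beta\,(A(w)-A(w^\circ)).$$

This applies to $(A,\mu)=(\Psi,\bar D)$ and to $(M,\bar P)$. Moreover $M(c)-M(\hat w)\le\Delta+3E$. So for $w\in\{\hat w,w^*\}$,

$$\bar D[H_{w-c}]\le4\beta(\Delta+2E),\qquad\bar P[H_{w-c}]\le4\beta(\Delta+5E).$$

Substituting into (5),

$$E\le r\sqrt{8\beta\tau\Delta}+r\sqrt{28\beta\tau E}+r\|z\|+(nm)^{-3}.$$

The second term is at most $E/2+14\beta\tau r^2$. Rearranging and using $\Delta^+\le2E$ gives (2). ∎

## Appendix D: Proof of Lemma 4

Let $\lambda=10^5\beta\tau$, which lies in $[\alpha,10^5/\alpha]$. For $\|y\|\le1$ define

$$F_\lambda(y)=\min_{w\in\mathcal W}\ F(w)+\tfrac\lambda2\|w-y\|^2,$$

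and let $w(y)$ be the minimizer. The function $F_\lambda$ is convex and $\lambda$-smooth, with gradient $\lambda(y-w(y))$. Its minimum on the unit ball is $\min F$.

*Computing a proximal point.* Use Algorithm 2 with $\Phi=R+\frac\lambda2\|\cdot-y\|^2$. Strong convexity gives $r^2\le4(\Delta+\Delta^+)/\lambda$. In an accurate round, (2) therefore implies

$$\Delta^+\le\tfrac13(\Delta+\Delta^+)+80\|z\|^2/\lambda+4(nm)^{-3},$$

that is,

$$\Delta^+\le\Delta/2+120\|z\|^2/\lambda+6(nm)^{-3}.\tag{6}$$

Let $I=\lceil\log_2((4+2\lambda)(nm)^3)\rceil$ and $J=\lceil\log_2(4T)\rceil$. For $0\le j\le J$, a *run of level $j$* consists of $I$ such rounds. Each is centered at the previous output and has budget $2^j\rho/(10ITJ)$.

We first analyze an ideal process, in which the result of any run containing an inaccurate round is replaced by $w(y)$. The initial gap of a run is at most $4+2\lambda$. By (1) and (6), given any past, the result $w_j$ of a level-$j$ run has expected gap $\tilde O(2^{-j}T\alpha^2/\lambda)$. Hence

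$$\lambda^2\,\mathbb E\|w_j-w(y)\|^2=\tilde O(2^{-j}T\alpha^2).\tag{7}$$

*Removing the bias.* Draw an independent $\omega\in\{0,\dots,J\}$ with $\Pr[\omega\ge j]=2^{-j}$. Perform runs of levels $0,\dots,\omega$ in order, except that here the ideal process sets $w_J=w(y)$. Put

$$\tilde w=w_0+\sum_{j=1}^{\omega}2^j(w_j-w_{j-1}).$$

The variable $\omega$ only truncates a sequence whose law does not depend on it, so $\mathbb E\tilde w=w(y)$. By (7) and Minkowski's inequality, $\lambda(y-\tilde w)$ is an unbiased estimate of $\nabla F_\lambda(y)$ with variance $\tilde O(T\alpha^2)$.

*Acceleration.* Consider a convex $\lambda$-smooth function on the unit ball, with conditionally unbiased gradient estimates of variance at most $\sigma^2$. Lan's method [28] makes $T$ queries in the ball and has expected error $O(\lambda/T^2+\sigma/\sqrt T)$.

Apply it to $F_\lambda$ to obtain $y_T$, and output the result of an actual level-$J$ run at $y_T$. The value of $F$ at the output is at most $F_\lambda(y_T)$ plus the gap of this run, whose mean is $\tilde O(\alpha^2/\lambda)=\tilde O(\alpha)$. The ideal process thus has error $\tilde O(\alpha+\beta\tau/T^2)$.

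*The real protocol.* Let $\mathcal E$ be the event that all $T$ draws of $\omega$ are below $J$ and that the sum of $2^j$ over their runs is at most $4T(J+1)$. This sum has mean $T(J+1)$. A union bound and Markov's inequality give $\Pr[\mathcal E]\ge1/2$.

The real protocol draws the $\omega$'s from public coins conditioned on $\mathcal E$, and makes no replacements. Including the final run, $\sum2^j\le10TJ$. It therefore uses at most $10ITJ$ rounds and total budget at most $\rho$, so it is private by Theorem 1.

Suboptimality is nonnegative, so conditioning on $\mathcal E$ at most doubles the ideal error. The real protocol agrees with the conditioned ideal process unless some round is inaccurate, which adds at most $4/(nm)$. ∎

## Appendix E: Tools for the Lower Bounds

Symbols introduced in Appendices E–G are local to them. In degenerate parameter ranges we use the following result of [5]. For linear losses on the unit ball and $\delta=o(1/(nm))$, every private algorithm on $nm$ records has worst-case error

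$$\tilde\Omega\big(\min\{1,\sqrt d/(nm\epsilon)\}\big).\tag{8}$$

Split the agents into two coalitions, each holding at least $M=\lfloor n/2\rfloor m\ge nm/3$ records. An instance consists of independent *levels* $0,\dots,t$, and coalition $s\bmod2$ owns level $s$. Unused records have $a=0$.

For the analysis we introduce *pointers* $p_s$ and two views:

- $\mathcal V_s$ consists of the public coins, the first $s$ rounds, and $p_1,\dots,p_s$.
- $\mathcal U_s$ consists of $\mathcal V_{s-1}$ and the round-$s$ messages of the owner of level $s$.

The pointer $p_{s+1}$ will be computed from $\mathcal V_s$, level $s$ and fresh coins.

Thus $\mathcal V_s$ is the transcript of a two-party protocol in which the owner of level $s-1$ appends $p_s$ in round $s$. The likelihood of such a transcript factors over the two parties, so their inputs and coins remain independent given the transcript. This gives:

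**(I)** Given $\mathcal V_{s-1}$, the data, coins and round-$s$ messages of the owner of level $s$ are independent of $p_s$ and of the other coalition's round-$s$ messages.

Also, $\mathcal U_s$ depends on level $s$ only through the original transcript, so it is private with respect to that level.

**Lemma 5.**

*(a) Let $Z$ be standard Gaussian in dimension at most $d\le(nm\epsilon)^2$. Suppose $Z$ affects at most two records and is independent of the other variables defining the instance. Let $W$ be computed from the transcript, those other variables and fresh coins. Then $\mathbb E\|\mathbb E[Z\mid W]\|^2\le C\epsilon^2$.*

*(b) Let $X$ take finitely many values. Suppose the laws of $W$ given any two values of $X$ are $(\epsilon',\delta')$-indistinguishable, with $\epsilon'\le1$. Then $I(X;W)\le C\big(\epsilon'^2+\delta'(1+H(X))\big)$.*

*Proof.* (a) If $Z'$ is an independent copy of $Z$, then $(Z,W)$ and $(Z',W)$ are $(2\epsilon,4\delta)$-indistinguishable. Put $\mu=\mathbb E[Z\mid W]$, $A=\langle\mu,Z\rangle$ and $A'=\langle\mu,Z'\rangle$. Integrate the privacy inequalities over the upper and lower tails, using $\int_0^\infty\min\{4\delta,\Pr[|A|>s]\}\,ds\le4\sqrt\delta\|A\|_{L^2}$ and the same bound for $A'$. This gives

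$$\mathbb EA\le\mathbb EA'+C\epsilon\,\mathbb E|A'|+C\sqrt\delta\,(\|A\|_{L^2}+\|A'\|_{L^2}).$$

Hence $\mathbb E\|\mu\|^2\le C\epsilon\,\mathbb E\|\mu\|+Cd\sqrt\delta$. Since $d\sqrt\delta\le\epsilon^2$, the claim follows.

(b) Let $\Lambda$ be the density of the law of $W$ given $X=x$ with respect to its marginal law. Then $\Lambda\le1/\Pr[X=x]$. Under the marginal law, $(\Lambda-e^{\epsilon'})_+$ and $(e^{-\epsilon'}-\Lambda)_+$ each have mean at most $\delta'$. Now average the inequality

$$\Lambda\ln\Lambda-\Lambda+1\le C\epsilon'^2+2(e^{-\epsilon'}-\Lambda)_++(\Lambda-e^{\epsilon'})_+\ln\frac1{\Pr[X=x]}$$

over $W$ and $x$. ∎

## Appendix F: Proof of Theorem 4

Let $h=\ln(nm)$. If $d\le Ct^6h$, the claim follows from (8), since $|s-1|$ is linear on $[-1,1]$. Otherwise, with a small constant $c_1$, set

$$k=\Big\lfloor\frac d{t+1}\Big\rfloor,\quad\eta=\frac{c_1}{t\sqrt h},\quad g=\Big\lfloor\frac{c_1\eta\sqrt k}{t^{3/2}\epsilon}\Big\rfloor,\quad\kappa=\Big\lfloor\frac g{30}\sqrt{\frac kh}\Big\rfloor.$$

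Then $g,\kappa\ge1$ and $k\ge Ch$. The assumption on $d$ gives $\kappa+tkg\le M$.

*The instance.* Use blocks $w_1,\dots,w_{t+1}\in\mathbb R^k$ of the model. Draw $u_1$ uniformly from the unit sphere, and draw $Y_1,\dots,Y_t$ independently from Haar measure on $SO(k)$. Put $u_{s+1}=Y_su_s$.

Level $0$ has $\kappa$ records with loss $1-\langle u_1,w_1\rangle$. For each $j\in[k]$ and $r\in[g]$, level $s\ge1$ has a record with loss

$$\tfrac13\Big|(w_{s+1}-Y_sw_s)_j-\frac\eta{\sqrt k}\langle Z_{s,j,r},w_s\rangle\Big|,$$

where the $Z_{s,j,r}$ are independent standard Gaussians. Any feature of norm above $1$ is replaced by $0$.

By standard concentration bounds, the following hold together with probability at least $1-(nm)^{-2}$:

- No feature is replaced.
- Each $\|u_s\|_\infty\le10\sqrt{h/k}$.
- Each $kg\times k$ matrix $Z_s$ has operator norm at most $3\sqrt{kg}$.

On this event, throughout the unit ball, the total loss is within $\eta g\sqrt{kt}\le\kappa/(10\sqrt{t+1})$ of

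$$\mathcal L(w)=\kappa(1-\langle u_1,w_1\rangle)+\frac g3\sum_{s=1}^t\|w_{s+1}-Y_sw_s\|_1.$$

We have $\kappa\|u_s\|_\infty\le g/3$ and

$$\langle u_{t+1},w_{t+1}\rangle-\langle u_1,w_1\rangle=\sum_s\langle u_{s+1},w_{s+1}-Y_sw_s\rangle.$$

Hence $\mathcal L(w)\ge\kappa(1-\langle u_{t+1},w_{t+1}\rangle)$. Comparing with the feasible point $(u_1,\dots,u_{t+1})/\sqrt{t+1}$ gives

$$nm\,(F(\hat w)-\min F)\ge\kappa\Big(\frac{0.8}{\sqrt{t+1}}-\langle u_{t+1},\hat w_{t+1}\rangle\Big).\tag{9}$$

*Privacy hides each matrix.* The likelihood of $\mathcal U_s$ is a Gaussian convolution in $Y_s$, so it is smooth and positive. Its logarithmic gradient in row $j$ is

$$\frac{\sqrt k}\eta\sum_r\mathbb E[Z_{s,j,r}\mid\mathcal U_s,Y_s].$$

By Lemma 5(a), the expected Fisher information of the posterior of $Y_s$ relative to Haar measure is at most $Ck^2(g\epsilon/\eta)^2$.

In the Frobenius metric on $SO(k)$, relative entropy with respect to Haar measure is at most $C/k$ times the relative Fisher information [29]. Consequently, the squared Wasserstein-2 distance is at most $C/k$ times the relative entropy [30]. Using an optimal coupling and fresh coins, we can therefore generate $Y_s'$ from $(\mathcal U_s,Y_s)$ so that $Y_s'$ is Haar given $\mathcal U_s$ and

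$$\mathbb E\|Y_s-Y_s'\|_F^2\le C(g\epsilon/\eta)^2.$$

*Following the chain.* Take $p_1=u_1$ and $p_{s+1}=Y_s'p_s$. By (I), $Y_s'$ remains Haar given $\mathcal V_s$. So $p_{s+1}$ is uniform on the sphere and independent of $\mathcal V_s$. By (I) again, $p_s$ is independent of $(Y_s,Y_s')$.

Since $Y_s$ is an isometry,

$$\mathbb E\|u_{s+1}-p_{s+1}\|\le\mathbb E\|u_s-p_s\|+\mathbb E\|(Y_s-Y_s')p_s\|\le\mathbb E\|u_s-p_s\|+\frac{Cg\epsilon}{\eta\sqrt k}.$$

The output is a function of $\mathcal V_t$, so $\mathbb E\langle p_{t+1},\hat w_{t+1}\rangle=0$. It follows that $\mathbb E\langle u_{t+1},\hat w_{t+1}\rangle\le Cc_1/\sqrt t$.

Take expectations in (9); the exceptional event contributes at most $2\kappa(nm)^{-2}$. For small $c_1$, the error is

$$\Omega\Big(\frac\kappa{nm\sqrt t}\Big)=\Omega\Big(\frac d{t^4h\,nm\epsilon}\Big).\qquad∎$$

## Appendix G: Proof of Theorem 5

*Parameters.* Let $h=\lceil\log_2(nm)\rceil$, $d'=\lceil d/2\rceil$ and $B=C_2th$, where $C_2$ is a large constant. With a small constant $c_1$, put

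$$g=\lfloor c_1/(t\epsilon)\rfloor,\qquad g_s=g\quad(s<t),\qquad g_t=\lfloor c_1\sqrt{d'}/\epsilon\rfloor.$$

These are positive by the assumption on $\epsilon$.

Start with $U_1=M/B^6$. Let $k_s=2^{h_s}$ be the largest power of two with $g_sk_s\le U_s$, and put $U_{s+1}=g\sqrt{k_s}/B^6$. By induction,

$$U_s/g\ge(M/g)^{2^{1-s}}/(2B^{12}).\tag{10}$$

If $U_s<2g_s$ at some stage $s\le t$, then (10) gives $(M/g)^{2^{-t}}\le B^7d^{1/4}$, and the claim follows from (8). So assume that every $k_s\ge2$.

*The losses.* Work with $u=Bw$ and $\tilde a=Ba$, and set $\ell(s,b)=B^{-5}\psi_b(B^2s)$. Then $nmB^5F$ equals the sum $\mathcal L(u)$ of $\psi_b(\langle\tilde a,u\rangle)$ over all records. The four functions are as follows.

- $\psi_{\rm lin}(s)=s$.
- $\psi_{\rm box}'(s)$ is $s$ minus its projection onto $[0,1]$, clipped to $[-1,1]$.
- $\psi_\pm'(s)=2i\pm(-1)^i$ for $|s-i|\le1/4$ and $i=0,\dots,h$. These two derivatives are linear between the intervals and constant beyond the first and last.

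All four derivatives are nondecreasing, bounded by $B$ and $B$-Lipschitz. Hence $\ell$ is convex, 1-Lipschitz and 1-smooth.

*The instance.* Use blocks $u_s\in\mathbb R^{h_s}$ for $s\le t$, and $u_{t+1}\in\mathbb R^{d'}$. Each coordinate of $u_1,\dots,u_t$ receives $\lfloor M/B\rfloor$ fixed records with label "box" and that coordinate's unit vector as feature.

Level $0$ draws $p_1\in\{0,1\}^{h_1}$ uniformly. For each coordinate $i$ of $u_1$, it has $\lfloor M/B^3\rfloor$ linear records with feature $(1-2p_{1,i})e_i$.

For each $j\in\{0,1\}^{h_s}$ and $r\in[g_s]$, level $s\ge1$ has two records, with labels $\pm$. Their features equal $j$ on block $s$ and $\pm B^{-3}y_{j,r}$ on block $s+1$.

- For $s<t$, $y_{j,r}=y_j$ is standard Gaussian. The records store it rounded toward zero to the grid of spacing $1/(nm)$.
- For $s=t$, $y_{j,r}=(\xi_j+Z_{j,r})/\sqrt{d'}$, with $\xi_j$ and $Z_{j,r}$ standard Gaussian.

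All these Gaussians are independent. The records store $0$ in place of any $y_{j,r}$ of norm above $B$. There are at most $M$ records in total.

Let $\bar y_j$ be the average of $y_{j,r}$ over $r$, and define

$$\Gamma_s(p)=k_s^{-1/2}\sum_j(-1)^{\langle j,p\rangle}\bar y_j.$$

This transform is orthogonal, so the $\Gamma_s(p)$ are independent Gaussians. For $s<t$, let $p_{s+1,i}=1$ exactly when $\Gamma_s(p_s)_i<0$. Put $\Gamma=\Gamma_t(p_t)$.

*What an accurate output must do.* With probability at least $1-10^{-4}$, no vector is replaced by $0$, and for each $s<t$ all coordinates of $\Gamma_s(p_s)$ have magnitude in $[2B^{-2},B]$. Work on this event. Rounding changes these coordinates by at most $B^{-3}$.

Consider the region where $\|u\|\le B$ and $\|u_s-p_s\|_\infty\le1/(8h)$ for all $s\le t$. There each argument of $\psi_\pm$ is within $1/4$ of $\langle j,p_s\rangle$, so all losses except the box losses are affine. Up to rounding, level $s$ contributes the gradient $2B^{-3}g_s\sqrt{k_s}\,\Gamma_s(p_s)$ to block $s+1$.

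Fix a coordinate $i$ of a block $s\le t$. The derivative from level $s-1$ has magnitude between $BU_s$ and $M/B^3$, and it is negative exactly when $p_{s,i}=1$. The derivative from level $s$ has magnitude at most $4hU_s<BU_s$. The box records therefore cancel their sum at a point within $4/B^2$ of $p_{s,i}$.

These points define $u^\circ$ in the region, with $u^\circ_{t+1}=0$, $\|u^\circ\|\le B/2$ and

$$\nabla\mathcal L(u^\circ)=(0,\dots,0,\kappa\Gamma),\qquad\kappa=2B^{-3}g_t\sqrt{k_t}.$$

Changing the last block to $-B\Gamma/(2\|\Gamma\|)$ stays in the region and lowers $\mathcal L$ by $\kappa B\|\Gamma\|/2$. Convexity at $u^\circ$ then gives

$$\mathcal L(B\hat w)-\min\mathcal L\ge\kappa B\big(\|\Gamma\|/2+\langle\Gamma,\hat w_{t+1}\rangle\big).\tag{11}$$

*The pointers stay hidden.* Let $\vartheta_s$ be the expected total variation distance between the law of $p_{s+1}$ given $\mathcal V_s$ and the uniform law. Then $\vartheta_0=0$.

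For $1\le s<t$, each $y_j$ affects $2g$ records, through a stored value of entropy at most $B^2$. Independence, group privacy and Lemma 5(b) give

$$\sum_pI(\Gamma_s(p);\mathcal U_s)\le I(y;\mathcal U_s)\le\sum_jI(y_j;\mathcal U_s\mid y_{-j})\le Ck_s\big((g\epsilon)^2+g\delta B^2\big)\le Ck_s(c_1/t)^2.$$

By (I), level $s$ has the same law given $\mathcal V_s$ as given $\mathcal U_s$. Likewise, $p_s$ has the same law given $\mathcal U_s$ as given $\mathcal V_{s-1}$. Replacing $p_s$ by a uniform index therefore costs at most $\vartheta_{s-1}$, and Pinsker's inequality gives $\vartheta_s\le\vartheta_{s-1}+Cc_1/t$. Hence $\vartheta_{t-1}\le Cc_1$.

At level $t$, the centered Gaussian $\xi_j-\sum_rZ_{j,r}$ is uncorrelated with all the $y$'s, and is therefore independent of $\mathcal U_t$. Thus

$$\mathbb E[\xi_j\mid\mathcal U_t]=\sum_r\mathbb E[Z_{j,r}\mid\mathcal U_t].$$

Lemma 5(a) and Parseval's identity now give

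$$\frac1{k_t}\sum_p\mathbb E\big\|\mathbb E[\Gamma_t(p)\mid\mathcal U_t]\big\|^2\le C(g_t\epsilon)^2/d'\le Cc_1^2.$$

Put $X=\|\mathbb E[\Gamma\mid\mathcal V_t]\|$. By (I) and Markov's inequality, $\Pr[X>0.1]\le\vartheta_{t-1}+Cc_1^2$. Also $\mathbb EX^2\le\mathbb E\|\Gamma\|^2\le2$. For small $c_1$, it follows that

$$|\mathbb E\langle\Gamma,\hat w_{t+1}\rangle|\le\mathbb EX\le0.2.$$

Finally, $\mathbb E\|\Gamma\|\ge0.79$. By Cauchy–Schwarz, the exceptional event changes the mean of the bracket in (11) by at most $0.03$. The expected excess in $\mathcal L$ is therefore at least $\kappa B/10$. By (10),

$$g_t\sqrt{k_t}\ge\sqrt{g_tU_t/2}\ge\frac{\sqrt{g_tg}\,(M/g)^{2^{-t}}}{2B^6}.$$

Dividing by $nmB^5$ gives an error of at least $B^{-C}d^{1/4}(nm\epsilon)^{-(1-2^{-t})}$. ∎
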